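# A Universal One-Pass Sketch for Statistics of Absolute Differences in Massive Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two integer-valued functions $a$ and $b$ can reach a streaming algorithm *grouped*, with each value in a single item, or *non-grouped*, as a sequence of increments. Fong and Strauss approximated $\sum_i|a_i-b_i|^p$ on grouped input with a nonlinear sketch and asked about non-grouped input. Indyk answered with a linear sketch designed for that sum. We show that such a replacement exists for every problem whose answer depends only on the multiset of nonzero values $|a_i-b_i|$. Suppose that a one-pass grouped algorithm, or merely a one-way protocol, solves the problem with $s$ bits on domains of size $O(n^2)$ and values of size $O(nM)$. Then one pass suffices for non-grouped input with domain size $n$ and differences at most $M$. The space and per-item time are $(s\log nM)^{O(1)}$, and the error probability grows by an arbitrarily small constant. Post-processing is not charged.

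The sketch is explicit and does not depend on the problem. From it we build a synthetic list of differences which, under a random presentation, no $s$-bit one-way protocol can tell from the true list. The statistic of interest can therefore be chosen after the data have been discarded.

## 1 Introduction

Let $a_i$ and $b_i$ be the amounts of traffic of type $i$ seen at two sites. If each site totals its records first, an algorithm sees $a_i$ whole and may apply any function to it. Fong and Strauss [FS01], following [FKSV99], used this freedom to approximate $\sum|a_i-b_i|^p$ for rational $p\in(0,2]$. Their sketch is $\sum_i\pm f_i(a_i)$, for carefully built nonlinear random functions $f_i$. It cannot be maintained when $a_i$ arrives in pieces, and they singled out this non-grouped case as important. Indyk [I00] settled it by an unrelated method, based on stable distributions.

This leaves the question behind theirs. Was it an accident that the nonlinear sketch had a non-grouped substitute, or is grouping of no real help in measuring how two functions differ? We answer this for all measures that, like the $L^p$-difference, ignore the positions and the signs of the differences:

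> Consider any problem about the multiset of nonzero values $|a_i-b_i|$. Suppose it has a one-pass grouped algorithm that uses $s$ bits when the domain size and the values are enlarged polynomially. Then it has a one-pass non-grouped algorithm that keeps $(s\log nM)^{O(1)}$ bits. The latter always maintains the same kind of counters, namely signed sums of random subsets of the $a_i-b_i$. Only its post-processing depends on the problem.

### 1.1 Statistics other than sums and norms

Earlier classifications of streaming complexity treat sums $\sum g(|a_i-b_i|)$ under regularity conditions on $g$ [BO10, BCWY16], and symmetric norms [BBCKY17]. We need no sum structure, convexity, monotonicity or continuity. The problem may be exact or approximate, may have a promise, and may have many acceptable answers. Entropies, quantiles, trimmed sums and tests of the shape of the histogram all qualify.

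We do not say which of these problems are easy. We show that one fixed sketch solves every one that is easy in one pass, with polynomial overhead. In the other direction, a polynomial lower bound against this single sketch gives a polynomial lower bound against all one-way protocols.

### 1.2 Organization

Section 2 defines the models. Section 3 gives the algorithm and its analysis. Section 4 compares the result with earlier work and states its limits. Proofs end with ∎.

## 2 Background

### 2.1 Model of Computation

A *grouped* stream lists the values $a_i$ and $b_i$, each at most once, in adversarial order. A *non-grouped* stream is a sequence of updates $(i,\Delta)$, each of which adds the integer $\Delta$ to $z_i=a_i-b_i$. We charge for the space kept during the pass and for the time per item. We charge neither time nor space for post-processing.

**Definition 1** A *difference problem* assigns a set of acceptable answers to each finite multiset of positive integers. To solve it on $(a,b)$ is to give an answer that is acceptable for the multiset of nonzero $|a_i-b_i|$.

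In an *$s$-bit one-way protocol*, Alice holds $a$ and sends $s$ bits to Bob, who holds $b$ and answers. They share random bits. A one-pass grouped algorithm with $s$ bits of memory gives such a protocol, since all of $a$ may come first.

### 2.2 Random Presentations

Let $G=\mathbb Z_Q^N$, and let $\eta$ denote a uniform element of the list $\pm e_1,\dots,\pm e_N$.

**Definition 2** Let $V=(v_1,\dots,v_m)$ be a list in $\mathbb Z_Q$. Its *random presentation* is the pair $(x,y)$, where $x$ is uniform in $G$ and $y=x+\sum_l v_l\eta_l$, with independent copies $\eta_l$ of $\eta$. For $\mu:G\to\{0,1\}^s$, put $\mathrm{View}_\mu(V)=(\mu(x),y)$.

Norms of functions on $G$ refer to the uniform probability measure. Put $S_uf(x)=f(x+u)$ and $D_u=S_u-I$. An *averaging operator* is $X=\mathbb E\,S_u$, where $u$ and $-u$ have the same law. Averaging operators commute, are self-adjoint, and contract the $1$- and $\infty$-norms. The Fourier multiplier of $X$ is $\hat X(\theta)=\mathbb E\cos(\theta\cdot u)\in[-1,1]$, for $\theta\in(\frac{2\pi}Q\mathbb Z_Q)^N$. Put
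$$A_v=\mathbb E\,S_{v\eta},\qquad A_V=\prod_{v\in V}A_v,\qquad \|H\|_\mu=\sum_{m\in\{0,1\}^s}\|H\mathbf 1_{\mu^{-1}(m)}\|_1 .$$
The density of $\mathrm{View}_\mu(V)$ at $(m,y)$ is $A_V\mathbf 1_{\mu^{-1}(m)}(y)$. Hence the total variation distance between the views of $V$ and $V'$ is $\frac12\|A_V-A_{V'}\|_\mu$.

## 3 The Algorithm

This section proves the following.

**Theorem 3** Let $0<\epsilon<1/2$, $N=\lceil n^2/\epsilon\rceil$ and $Q=\lceil nM/\epsilon\rceil$. Suppose that an $s$-bit one-way protocol solves a difference problem with probability at least $1-\delta$ on all $a,b\in\{0,\dots,Q-1\}^N$ that differ in at most $n$ places, by at most $M$ in each. Then a one-pass non-grouped algorithm solves the problem with probability at least $1-\delta-3\epsilon$ whenever the final vector $z$ lies in $\{-M,\dots,M\}^n$. Its space and per-item time are $(s\log(2nM)/\epsilon)^{O(1)}$. Up to the end of the pass, it depends only on $n,M,s$ and $\epsilon$.

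Theorem 3 follows from a statement that mentions no problem at all.

**Theorem 4** Let $n,s\ge1$, $Q\ge2$ and $0<\epsilon<1/2$. The algorithm of Figure 1 keeps $(s\log(nQ)/\epsilon)^{O(1)}$ linear counters modulo $Q$ and outputs a list $\hat V$. For every $z\in\mathbb Z_Q^n$, every $N$ and every $\mu:\mathbb Z_Q^N\to\{0,1\}^s$,
$$d_{TV}\big(\mathrm{View}_\mu(z),\mathrm{View}_\mu(\hat V)\big)\le\epsilon .$$
The law of the second view includes the randomness of the algorithm.

### 3.1 Intuition

We give each value $v$ a *cost* $\sigma(v)$, which measures how far $v$ stands out from the data at its most favorable frequency. The costs of all the data add up to a polylogarithmic amount. In a random presentation the data act as noise for one another. As a result, an $s$-bit message sees a cheap group of values only to first order, and it cannot resolve a value to much better than that value's own scale.

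So we may keep the few expensive values approximately, and replace the others by a sample with multiplicities. Subsampled sums reveal the sampled values to the accuracy needed.

Two difficulties remain. First, a protocol can compute some quantities exactly, such as the parity of $\sum|z_i|$, and sampling destroys them. We therefore resample only blocks of buckets whose sums cancel, and we output each sample an even number of times. Second, the noise that hides our changes is itself being replaced. We handle this by replacing one half of the data at a time.

### 3.2 Construction of $\hat V$

#### 3.2.1 Overview

Put
$$L=\lceil\log_2(nQ/\epsilon)\rceil,\qquad J=\lceil\log_2 96n\rceil,\qquad \Lambda=s+L .$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $(\epsilon/nQ)^C$, for a large constant $C$. Constants in $O(\cdot)$ may depend on $C$.

Let $\lambda$ be the least power of two above $C_1\Lambda/\epsilon$. The constant $C_1$ is chosen last, and no constant in the analysis below depends on it. Set
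$$\tau=\lambda^{-5},\qquad \tau_0=\lambda^{-18},\qquad \tau_1=\lambda^{-46},\qquad B=\lambda^{98}.$$

Frequencies $\varphi$ range over $\frac{2\pi}Q\mathbb Z_Q$. For a list $V$, put $\psi_V(\varphi)=\sum_{v\in V}(1-\cos\varphi v)$. The algorithm computes an estimate $\Gamma$ of $1+\psi_z$ and defines
$$\sigma(v)=\max_\varphi\frac{1-\cos\varphi v}{\Gamma(\varphi)},\qquad \rho(v)=\sqrt{\sigma(v)},\qquad \sigma(V)=\sum_{v\in V}\sigma(v).$$
Since $\rho(v)=\max_\varphi|e^{i\varphi v}-1|/\sqrt{2\Gamma(\varphi)}$, the function $\rho$ is even and subadditive.

Let $r_j=\sqrt{\tau2^{-j}}$, and let $h_j(v)$ be $\rho(v)/r_j-1$ clipped to $[0,1]$. For $1\le j\le J$, put $\chi_j=h_j-h_{j-1}$. Then:

- $0\le\chi_j\le1$, and $\chi_j(v)=0$ unless $r_j^2<\sigma(v)<8r_j^2$;
- $|\chi_j(v)-\chi_j(v')|=O(\rho(v-v')/r_j)$;
- $\sum_j\chi_j(v)=1$ if $1/(24n)\le\sigma(v)\le\tau$.

---

**Fig. 1:** Main algorithm

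*Initialize.* Send each index to a random one of $B$ buckets. Divide the buckets into two fixed halves. A *counter of level $j$* on a set of indices keeps each of them with probability $2^{-j}$ and gives it a random sign. All these choices are independent. Create:

- $\Theta(L)$ counters on all the indices, for each level $2\le j\le J$;
- one counter $Y_{k,j}$ on bucket $k$, for each $k$ and each level $0\le j\le J$. Write $T_k=Y_{k,0}$.

*Stream processing.* On $(i,\Delta)$, add $\pm\Delta$ modulo $Q$ to each counter that keeps $i$, using its sign for $i$.

*Report.*

1. For each $\varphi$, find the least $j\ge2$ for which $\cos\varphi Z$ has average at least $1/2$ over the level-$j$ counters $Z$ on all the indices. Take $j=J$ if there is none. Put $\Gamma(\varphi)=2^j$.
2. Call bucket $k$ *quiet* if $\sigma(T_k)\le\tau_0$. A *block* is a nonempty set of at most $L$ quiet buckets from one half such that $\sum\pm T_k=0$ for some choice of signs. Choose a maximal family of disjoint blocks.
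3. For each bucket $k$ in no chosen block, put $T_k$ into $\hat V$.
4. For each bucket $k$ in a chosen block and each $1\le j\le J$, with probability $\chi_j(Y_{k,j})$ put $2^j$ copies of $Y_{k,j}$ into $\hat V$.

---

#### 3.2.2 The cost of a value

**Lemma 5** W.o.p., $(1+\psi_z)/2\le\Gamma\le8(1+\psi_z)$ at every frequency.

*Proof.* Fix $\varphi$ and write $\psi=\psi_z(\varphi)\le 2n$. A counter $Z$ of level $j\ge2$ has
$$\mathbb E\cos\varphi Z=\prod_l\big(1-2^{-j}(1-\cos\varphi z_l)\big)\in\big[e^{-2\psi/2^j},\,e^{-\psi/2^j}\big].$$
W.o.p. all the averages in Step 1 are within $0.1$ of their means. Then level $J$ passes the test. At the first level $j$ that passes, $e^{-\psi/2^j}\ge0.4$, so $\psi\le2^j$. If $j>2$, then $e^{-4\psi/2^j}<0.6$, so $2^j\le8\psi$. Both bounds follow, since $2^j\ge4$. ∎

From now on we fix such a $\Gamma$. We have $4\le\Gamma\le24n$. For $v\ne0$, the average of $1-\cos\varphi v$ over $\varphi$ is $1$. Thus
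$$1/(24n)\le\sigma(v)\le1/2\qquad(v\neq0).\tag{1}$$

**Lemma 6** $\sigma(z)=O(L^2)$.

*Proof.* Let $\varphi_l$ attain the maximum in $\sigma(z_l)$. Fix $j$ and put $\pi=2^{-j}\le1/4$. Let $W=\sum_l\beta_lz_l$, where the $\beta_l$ are independent bits of mean $\pi$. By independence, $\sum_lI(\beta_l;W)\le\ln Q$.

Consider an $l$ with $\Gamma(\varphi_l)=2^j$, and put $W'=W-\beta_lz_l$. Then
$$|\mathbb Ee^{i\varphi_lW'}|^2=\prod_{l'\ne l}\big(1-2\pi(1-\pi)(1-\cos\varphi_lz_{l'})\big)\ge e^{-4\pi\psi_z(\varphi_l)}\ge e^{-8}.$$
So $W'$ and $W'+z_l$ are at total variation distance $\Omega(|e^{i\varphi_lz_l}-1|)$. Pinsker's inequality, applied to the law of $W$ given $\beta_l=1$, yields
$$I(\beta_l;W)=\Omega\big(\pi(1-\cos\varphi_lz_l)\big)=\Omega(\sigma(z_l)).$$
These $l$ therefore have total cost $O(\ln Q)$. There are $O(L)$ values of $j$. ∎

**Lemma 7** If $W$ is the sum of a fixed list $V$ with independent random signs, then w.o.p. $\sigma(W)=O(L)\,\sigma(V)$.

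*Proof.* Fix $\varphi$, and let $\alpha_l\in(-\pi,\pi]$ be the angle $\varphi v_l$. Then $\alpha_l^2\le5(1-\cos\alpha_l)\le5\sigma(v_l)\Gamma(\varphi)$. By Hoeffding's inequality, w.o.p.
$$1-\cos\varphi W\le\tfrac12\Big(\sum\pm\alpha_l\Big)^2=O(L)\sum\alpha_l^2 .$$
Take a union bound over $\varphi$. ∎

We will also use an elementary fact. Suppose a list has cost $t$, and cost $t'$ after a costliest element is removed. Then
$$t'^2\le tt'\le\sum_{l\ne l'}\sigma(v_l)\sigma(v_{l'}).\tag{2}$$
Indeed, the right side is $t^2-\sum\sigma(v_l)^2\ge t^2-t(t-t')$.

#### 3.2.3 Sampling inside a bucket

**Definition 8** A map $\kappa$ from $\mathbb Z_Q$ to a seminormed space is *tame* if it is even, $\kappa(0)=0$, and
$$\|\kappa(v)-\kappa(v')\|\le\rho(v-v')\big(\rho(v)+\rho(v')\big).$$

A tame map has $\|\kappa(v)\|\le\sigma(v)$. The map $\sigma$ is tame, and so is $v\mapsto(1-\cos\varphi v)/\Gamma(\varphi)$ for each $\varphi$.

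**Lemma 9** Let a bucket hold a list $V$ of cost $c\le\tau$, and let $U$ be the output of Step 4 for it. For every tame $\kappa$,
$$\Big\|\mathbb E\sum_{u\in U}\kappa(u)-\sum_{v\in V}\kappa(v)\Big\|=O\big(L^{5/2}\,c\,\sqrt{c/\tau}\big).$$
The levels contribute independently to $U$, and each contributes cost at most $8\tau$.

*Proof.* The last sentence follows from the support of $\chi_j$. For the rest, assume $c>0$ and put $\kappa_j=\chi_j\kappa$. The properties of $\chi_j$ give
$$\|\kappa_j(v)-\kappa_j(v')\|=O(r_j\,\rho(v-v')),\qquad \|\kappa_j(v)\|\le\min(\sigma(v),8r_j^2).$$
Let $V_j$ be the sublist kept at level $j$, let $Y$ be its signed sum, and put
$$E_j=\kappa_j(Y)-\sum_{v\in V_j}\kappa_j(v).$$
By (1), $\sum_j\kappa_j=\kappa$ on $V$. So the quantity to be bounded is $\|\sum_j2^j\,\mathbb EE_j\|$.

Let $t=\sigma(V_j)$, let $h$ be a costliest element of $V_j$, and let $t'=t-\sigma(h)$. By Lemma 7, w.o.p. $\sigma(Y)\le KLt$ and $\sigma(Y\mp h)\le KLt'$, where $K\ge1$ is a constant and $\mp$ cancels $h$. Always $\|E_j\|\le9\tau$, and $c\ge1/(24n)$. The exceptional event therefore contributes less than the claimed bound.

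Outside that event, $E_j=0$ if $KLt\le r_j^2$. If instead $KLt>r_j^2$, then
$$\|E_j\|\le\|\kappa_j(Y)-\kappa_j(h)\|+t'=O\big(r_j\sqrt{Lt'}+t'\big)=O\big(L\sqrt{tt'}\big).$$
By Markov's inequality, the second case has probability at most $KL2^{-j}c/r_j^2=KLc/\tau$. By (2), $\mathbb E[tt']\le4^{-j}c^2$. Cauchy–Schwarz now gives $2^j\,\mathbb E\|E_j\|=O(L^{3/2}c\sqrt{c/\tau})$. Sum over $j$. ∎

### 3.3 What a Short Message Can See

Fix $N$ and $\mu$. Let $\omega$ be the sum of two independent copies of $\eta$, and put
$$\bar\Gamma(\theta)=\mathbb E\,\Gamma(\theta\cdot\omega),\qquad \mathcal E(f)=\sum_\theta\bar\Gamma(\theta)\,|\hat f(\theta)|^2 .$$
Since $A_v^2=\mathbb E\,S_{v\omega}$, we have
$$1-\hat A_v^2\le\sigma(v)\bar\Gamma,\qquad \sum_{v\in V}\big(1-\hat A_v(\theta)^2\big)=\mathbb E\,\psi_V(\theta\cdot\omega).\tag{3}$$

**Definition 10** An averaging operator $X$ is *$t$-small* if $1-\hat X\le t\bar\Gamma$. A list $R$ is *rich* if $\Gamma=O(L+\psi_R)$ and $\psi_R=O(\Gamma)$ at every frequency.

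By (3), $A_v^2$ is $\sigma(v)$-small. Smallness adds under products, because $1-xy\le(1-x)+(1-y)$ on $[-1,1]$.

Suppose each element of a rich list $R$ is put into a sublist $R'$ independently, with probability at least $1/4$. By Chernoff's bound, w.o.p. $\psi_{R'}\ge\psi_R/8-O(L)$ everywhere, so $R'$ is rich. In particular, every rich list can be split into four rich lists. We pass to sublists only a bounded number of times, so the constants remain absolute.

Put $\nu=2^{-s}/n$.

**Lemma 11** Let $R_1$ and $R_2$ be rich. Let $0\le f_0\le1$ have mean $\alpha$, and let $|g_0|\le1$. Put
$$f=A_{R_1}f_0,\qquad g=A_{R_2}g_0,\qquad \xi=\sqrt f,\qquad \zeta=\xi g .$$
Then $\mathcal E(\xi)$ and $\mathcal E(\zeta)$ are both $O(\Lambda)(\alpha+\nu)$.

*Proof.* Assume $\alpha>0$. For an entry $r$ of either list, let $w=w_r=r\eta_r$ be its random step. A mean minimizes expected squared distance. So for any functions $F$ and $F'$ that do not depend on $w$,
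$$\sum_\theta(1-\hat A_r^2)\,|\hat F|^2=\mathbb E\|S_{-w}F-A_rF\|_2^2\le\mathbb E\|S_{-w}F-F'\|_2^2 .\tag{4}$$

We begin with $\xi$. Let $y$ be uniform in $G$. Reweight the joint law of $y$ and the steps of $R_1$ by $f_0(y+\sum w_r)/\alpha$. The new law has relative entropy at most $\ln(1/\alpha)$ with respect to the old one.

Let $f^{(r)}$ be $f$ with the factor $A_r$ omitted. Under the new law, $y$ has density $f/\alpha$, and given $y$, the step $w_r$ has density $f^{(r)}(y+w_r)/f(y)$. Relative entropy with respect to a product measure is superadditive over the coordinates. It also dominates $\int(\sqrt{dP}-\sqrt{dP'})^2$. Hence
$$\sum_{r\in R_1}\mathbb E\big\|S_w\sqrt{f^{(r)}}-\xi\big\|_2^2\le\alpha\ln(1/\alpha).$$
Apply (4) with $F=\xi$ and $F'=\sqrt{f^{(r)}}$, and sum over $r$. By (3), richness and $\|\xi\|_2^2=\alpha$,
$$\mathcal E(\xi)=O\big(\alpha L+\alpha\ln(1/\alpha)\big).$$
This is $O(\Lambda)(\alpha+\nu)$, because $\alpha\ln(1/\alpha)\le\alpha\ln(1/\nu)+\nu$.

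Now consider $\zeta$. For $r\in R_2$, let $g^{(r)}$ be $g$ with $A_r$ omitted. Fix $y$. The variables $g^{(r)}(y+w_r)-g(y)$ are the projections of $g_0(y+\sum w_r)-g(y)$ onto the separate steps, and they are orthogonal. So their second moments sum to at most $1$.

Apply (4) with $F=\zeta$ and $F'=(A_r\xi)\,g^{(r)}$. We have
$$S_{-w}\zeta-F'=S_{-w}\big[\xi\,(g-S_wg^{(r)})\big]+(S_{-w}\xi-A_r\xi)\,g^{(r)} .$$
Summed over $r$, the expected squared norms of the first term are at most $\|\xi\|_2^2=\alpha$. Those of the second term are at most $\sum_r\sum_\theta(1-\hat A_r^2)|\hat\xi|^2$, which is $O(\mathcal E(\xi))$ since $\psi_{R_2}=O(\Gamma)$. Richness and $\|\zeta\|_2^2\le\alpha$ give $\mathcal E(\zeta)=O(\alpha L+\mathcal E(\xi))$. ∎

For a rich list $R$, write $\|H\|_R=\|A_RH\|_\mu$. Multiplying $H$ by an averaging operator does not increase this seminorm.

**Lemma 12** Let $R$ be rich, let $X$ be $t$-small, and let $X'$ be $t'$-small. Then:

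(a) $\|I-X\|_R=O(\Lambda t)$.

(b) $\|(I-X)(I-X')\|_R=O(\Lambda^2tt')$, provided $t\ge1/(24n)$.

(c) $\|A_v^2-A_{v'}^2\|_R=O(\Lambda)\,\rho(v-v')\big(\rho(v)+\rho(v')\big)$.

(d) $\|A_hA_v-A_{h+v}\|_R=O\big(\sqrt{\Lambda\sigma(v)}\big)$ for all $h$ and $v$.

*Proof.* Split $R$ into rich lists $R_1,\dots,R_4$, and use the notation of Lemma 11. Write $X=\mathbb E\,S_u$. Since $f=\xi^2$, we have $S_uf-f=2\xi D_u\xi+(D_u\xi)^2$. Since $u$ is symmetric, $\mathbb E\langle D_u\xi,D_u\zeta\rangle=2\langle(I-X)\xi,\zeta\rangle$. Together these give
$$\langle(I-X)f,\,g\rangle=\mathbb E\langle D_u\xi,D_u\zeta\rangle-\mathbb E\langle(D_u\xi)^2,\,g\rangle .\tag{5}$$
By Parseval's identity, $\mathbb E\|D_uF\|_2^2\le2t\,\mathcal E(F)$ for every $F$. So (5) is $O(\Lambda t)(\alpha+\nu)$ in absolute value.

Take the supremum over $g_0$. Splitting a general function $F$ into its positive and negative parts and rescaling, we obtain
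$$\|A_{R_1}A_{R_2}(I-X)F\|_1=O(\Lambda t)\big(\|F\|_1+\nu\|F\|_\infty\big).\tag{6}$$
The $2^s$ functions $\mathbf 1_{\mu^{-1}(m)}$ have means $\alpha_m$ that sum to $1$, and $2^s\nu=1/n$. This proves (a).

For (b), let $F_m=A_{R_1}A_{R_2}(I-X)\mathbf 1_{\mu^{-1}(m)}$. Then $\sum_m\|F_m\|_1=O(\Lambda t)$ and $\|F_m\|_\infty\le2$. Apply (6) to each $F_m$, with $R_3$, $R_4$ and $X'$. The total is $O(\Lambda t')(\Lambda t+1/n)$.

For (c), use (5) with $u=v\omega$ and with $u=v'\omega$, for the same $\omega$. For $F=\xi$ and $F=\zeta$,
$$\mathbb E\|D_{v\omega}F\|_2^2\le2\sigma(v)\mathcal E(F),\qquad \mathbb E\|D_{v\omega}F-D_{v'\omega}F\|_2^2=\mathbb E\|D_{(v-v')\omega}F\|_2^2\le2\sigma(v-v')\mathcal E(F).$$
Both terms of (5) are bilinear in these differences, and $|g|\le1$. By Cauchy–Schwarz, the two instances of (5) differ by $O(\Lambda)(\alpha+\nu)\,\rho(v-v')(\rho(v)+\rho(v'))$. Conclude as in (a).

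For (d), the steps $h\eta+v\eta'$ and $(h+v)\eta$ differ by $v(\eta'-\eta)$, which has the law of $v\omega$. Hence
$$\|(A_hA_v-A_{h+v})f\|_1\le\mathbb E\|D_{v\omega}f\|_1\le2\|\xi\|_2\,\mathbb E\|D_{v\omega}\xi\|_2=O\big(\sqrt{\Lambda\sigma(v)}\big)(\alpha+\nu).$$
Sum over the messages. ∎

We record one consequence. The identity
$$\prod_iX_i-I+\sum_i(I-X_i)=\sum_i(I-X_i)\Big(I-\prod_{k<i}X_k\Big),$$
with (b) and (1), shows that for every list $V$,
$$\Big\|A_V^2-I+\sum_{v\in V}(I-A_v^2)\Big\|_R=O\big(\Lambda^2\sigma(V)^2\big).\tag{7}$$

### 3.4 Top Level Algorithm, Correctness

Let $V_k$ be the list in bucket $k$, and let $V^1$ and $V^2$ be the lists in the two halves. In each nonempty bucket choose a costliest element $v_k^*$, and let $V_k'$ be the rest of the bucket.

Arrange $V_k$ at the leaves of a binary tree of depth $O(L)$. If $V_k'$ is nonempty, let $v_k^*$ and $V_k'$ be the two branches at the root. The signs of the counter $T_k$ give each node a signed sum. Let $W_k$ be the signed sum of $V_k'$, so that $T_k=\pm v_k^*+W_k$.

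Consider the following events.

- (G1) $V^1$ and $V^2$ are rich.
- (G2) $\sigma(V_k')\le\tau_1$ for every $k$.
- (G3) At every node, the cost of the signed sum is $O(L)$ times the cost of the leaves below.

The list $z$ is rich by Lemma 5, so (G1) holds w.o.p. Lemma 7 gives (G3) w.o.p. at each of the $O(n)$ nodes. By (2) and Lemma 6,
$$\mathbb E\sum_k\sigma(V_k')^2\le\sigma(z)^2/B=O(\lambda^{-94}),$$
so (G2) fails with probability $O(\lambda^{-2})$.

Fix buckets and level-0 signs for which all three events hold. This fixes the blocks. The randomness that remains is that of Step 4, and it is independent across buckets.

We note two consequences. First, $\rho(v_k^*)\le\rho(T_k)+\rho(W_k)$ and $\sigma(W_k)=O(L\tau_1)$. So a quiet bucket has cost $O(\tau_0)$, and a block has cost $O(L\tau_0)\le\tau$.

Second, few buckets lie outside the blocks. A bucket that is not quiet has cost $\Omega(\tau_0/L)$ by (G3). Among any $L$ quiet buckets of one half, two different subsets have the same sum, since $2^L>Q$, and their symmetric difference is a block. So fewer than $L$ quiet buckets are left over in each half. By Lemma 6,
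$$\text{the number of buckets outside the blocks is }O(L^3/\tau_0)=O(\lambda^{21}).\tag{8}$$

**Lemma 13** If $V$ is the list held by a block, then $A_V$ is $O(L^2\sigma(V))$-small. For every bucket $k$, the operator $A_{V_k'}A_{W_k}$ is $O(L^2\tau_1)$-small.

*Proof.* Apply Cauchy–Schwarz to the covariance of $e^{iu\,\theta\cdot\eta}$ and $e^{iv\,\theta\cdot\eta}$. With (3), it gives
$$|\hat A_{u+v}-\hat A_u\hat A_v|\le\rho(u)\rho(v)\bar\Gamma\le\tfrac12\big(\sigma(u)+\sigma(v)\big)\bar\Gamma.\tag{9}$$
Consider a node with signed sum $W$ and list of leaves $U$. Apply (9) at this node and at all nodes below it. By (G3), the nodes at any one depth have total cost $O(L\sigma(U))$. Therefore
$$|\hat A_W-\hat A_U|=O(L^2\sigma(U))\,\bar\Gamma.\tag{10}$$
The second claim follows from $1-\hat A_U\hat A_W\le(1-\hat A_W^2)+|\hat A_W-\hat A_U|$, with $U=V_k'$.

In a block, the numbers $\pm T_k$ add up to $0$, and $\hat A_0=1$. Add them one at a time, using (9) and the subadditivity of $\rho$. This gives
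$$\Big|1-\prod_k\hat A_{T_k}\Big|\le\Big(\sum_k\rho(T_k)\Big)^2\bar\Gamma\le L\sum_k\sigma(T_k)\,\bar\Gamma=O(L^2\sigma(V))\,\bar\Gamma .$$
Now use (10) to replace each $\hat A_{T_k}$ by $\hat A_{V_k}$. ∎

Let $\hat V^1$ and $\hat V^2$ be the outputs from the two halves.

**Lemma 14** For $i=1,2$ and every fixed rich list $R$, $\;\|A_{V^i}-\mathbb EA_{\hat V^i}\|_R=O(1/\lambda)$.

*Proof.* Both operators are products of averaging operators, with one factor for each block and one for each remaining bucket. For $\mathbb EA_{\hat V^i}$ this uses independence. It therefore suffices to add up the errors of the factors.

*A bucket outside the blocks.* Write $U=V_k'$ and $W=W_k$. We have
$$A_U-A_W=A_U(I-A_W^2)-A_W(I-A_UA_W).$$
By Lemmas 12(a) and 13, this has seminorm $O(\Lambda L^2\tau_1)$. By Lemma 12(d), replacing $A_{v_k^*}A_W$ by $A_{T_k}$ adds $O(\sqrt{\Lambda L\tau_1})$. So $\|A_{V_k}-A_{T_k}\|_R=O(\lambda^{-22})$. By (8), these errors total $O(1/\lambda)$.

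*A block.* Let it hold the list $V$, of cost $c>0$, and let $U$ be its output. (If $c=0$, both factors are $I$.) Put $\kappa(v)=I-A_v^2$. Start from
$$A_V=\tfrac12(I+A_V^2)-\tfrac12(I-A_V)^2 .$$
Lemma 13, Lemma 12(b) and (7) give
$$\Big\|A_V-I+\tfrac12\sum_{v\in V}\kappa(v)\Big\|_R=O(\Lambda^2L^4c^2)=O(\lambda^{-11}c).$$

Every multiplicity in $U$ is even, so $A_U=A_{U'}^2$ for a list $U'$ that is half of $U$. By (7),
$$\Big\|A_U-I+\tfrac12\sum_{u\in U}\kappa(u)\Big\|_R=O\big(\Lambda^2\sigma(U)^2\big).$$
Lemma 9, applied to the tame map $\sigma$ in each bucket, gives $\mathbb E\,\sigma(U)=O(c)$. The cost $\sigma(U)$ is a sum of independent terms in $[0,8\tau]$, so $\mathbb E\,\sigma(U)^2=O(c^2+\tau c)=O(\tau c)$. The last error is thus $O(\lambda^{-3}c)$ in expectation.

By Lemma 12(c), $\kappa$ becomes tame for $\|\cdot\|_R$ when divided by a constant multiple of $\Lambda$. So Lemma 9 gives
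$$\Big\|\mathbb E\sum_{u\in U}\kappa(u)-\sum_{v\in V}\kappa(v)\Big\|_R=O\big(\Lambda L^{5/2}c\sqrt{\tau_0/\tau}\big)=O(\lambda^{-3}c).$$
Altogether $\|A_V-\mathbb EA_U\|_R=O(\lambda^{-3}c)$. By Lemma 6, the blocks contribute $O(1/\lambda)$ in total. ∎

**Lemma 15** W.o.p., $\hat V^1$ is rich.

*Proof.* Fix $\varphi$, and let $\kappa(v)=(1-\cos\varphi v)/\Gamma(\varphi)$, which is tame. We compare the sums of $\kappa$ over $V^1$ and over $\hat V^1$.

For a bucket outside the blocks,
$$\Big|\kappa(T_k)-\sum_{v\in V_k}\kappa(v)\Big|=O\big(\rho(W_k)+\tau_1\big)=O(\lambda^{-22}).$$
By (8), these errors total $O(1/\lambda)$.

The blocks contribute a sum of independent terms in $[0,8\tau]$. By Lemmas 9 and 6, its mean is within $O(1/\lambda)$ of the true sum, which is at most $2$. By Chernoff's bound, w.o.p. it deviates from its mean by $O(\sqrt{\tau L}+\tau L)=O(1/\lambda)$.

Hence $|\psi_{\hat V^1}-\psi_{V^1}|=O(\Gamma/\lambda)$ at every frequency. Since $V^1$ is rich and $\lambda$ is large, $\hat V^1$ is rich. ∎

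*Proof of Theorem 4.* The outputs $\hat V^1$ and $\hat V^2$ are independent under our conditioning. Therefore
$$\|A_z-\mathbb EA_{\hat V}\|_\mu\le\big\|A_{V^2}\big(A_{V^1}-\mathbb EA_{\hat V^1}\big)\big\|_\mu+\mathbb E_{\hat V^1}\big\|A_{\hat V^1}\big(A_{V^2}-\mathbb EA_{\hat V^2}\big)\big\|_\mu .$$
The first term is $O(1/\lambda)$ by Lemma 14 with $R=V^2$. The norm in the second term is $O(1/\lambda)$ when $\hat V^1$ is rich, by Lemma 14 with $R=\hat V^1$. It is at most $2$ otherwise.

The $O(n)$ events that hold w.o.p. fail with total probability at most $\epsilon/2$, if $C$ is large. All other losses, including the failure of (G2), are $O(1/\lambda)$. This is at most $\epsilon/2$ if $C_1$ is large. Finally, there are $O(BJ+LJ)=O(\lambda^{99})$ counters. ∎

### 3.5 From the List to an Answer, and Cost

*Proof of Theorem 3.* Run Figure 1. After the pass, draw a random presentation $(x,y)$ of $\hat V$ in $\mathbb Z_Q^N$. Read $x$ and $y$ as vectors in $\{0,\dots,Q-1\}^N$. Run the protocol on them with fresh random bits, and output Bob's answer.

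Once those bits are fixed, Bob's answer is a function of $\mathrm{View}_\mu$, where $\mu$ is Alice's message function. By Theorem 4, the law of the answer changes by at most $\epsilon$ if we present $z$ in place of $\hat V$.

In a presentation of $z$, two entries land in the same position with probability at most $n^2/(2N)\le\epsilon/2$. Given that this does not happen, some entry wraps around modulo $Q$ with probability at most $nM/Q\le\epsilon$. If neither happens, the nonzero $|x_i-y_i|$ are exactly the nonzero $|z_i|$. The answer is then acceptable with probability at least $1-\delta$.

It remains to store the random choices, which we do as in [I00]. Nisan's theorem [N92] concerns a machine with $S$ bits of memory that reads $n$ blocks of $S$ random bits once, in order, with $S\ge\log n$. It gives a generator with seed length $O(S\log(2n))$ that changes the law of the final state by at most $2^{-S}$. Each block can be computed from the seed in time polynomial in $S$.

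Our counters depend only on $z$ and the random choices, and not on the order of the stream. So such a machine, with $z$ built in and $S=O(\lambda^{100})$, computes them one index at a time. The Report stage reads only the counters. The generator therefore adds at most $\epsilon/2$ to the error, and the space and per-item time are $\lambda^{O(1)}$. ∎

### 3.6 Algorithm in the Sketch Model

The counters are linear. Two sites that share a seed can sketch $a$ and $b$ separately, and a third party can subtract the sketches. This gives the following equivalence.

**Corollary 16** Let $F\ge0$ be any function of the multiset of nonzero $|a_i-b_i|$. Consider approximating $F$ to within a factor $1\pm\epsilon$, with probability $2/3$, for all $n$, $M$ and $\epsilon$, on inputs $a,b\in\{0,\dots,M\}^n$. If $(\log(2nM)/\epsilon)^{O(1)}$ bits suffice in one of the following models, then they suffice in all four:

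1. one-way protocols;
2. one-pass algorithms for grouped streams;
3. one-pass algorithms for non-grouped streams;
4. independent copies of the sketch of Figure 1.

*Proof.* Each model is simulated by the one listed before it. To pass from the first to the last, apply Theorem 3 with its error parameter equal to $1/100$, and take the median of a constant number of copies. Enlarging $n$ and $M$ polynomially changes their logarithms by a constant factor. ∎

## 4 Discussion

### 4.1 Relationship with Previous Work

Li, Nguyen and Woodruff [LNW14] turn non-grouped algorithms into linear sketches, as do [AHLW16] and, for modular updates, [HLY19]. These transformations apply to problems without symmetry. However, they start from an algorithm that already handles long non-grouped streams, and the sketch they produce depends on that algorithm. Kallaugher and Price [KP20] show that such transformations can fail when the streams are short or their intermediate values are bounded. We start from a two-party protocol, and our sketch is fixed in advance.

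Kannan, Mossel, Sanyal and Yaroslavtsev [KMSY18] asked whether one-way protocols for $f(x\oplus y)$ can be replaced by linear sketches over $\mathbb F_2$. They obtained positive results for uniform inputs and for several classes of functions. Andoni, Krauthgamer and Razenshteyn [AKR15] make sketches of arbitrary norms linear, but the approximation factor grows with the size of the sketch. Theorem 3 leaves the set of acceptable answers unchanged.

The closest results for symmetric problems are the zero-one laws and universal sketches for sums [BO10, BOR15, BCWY16] and the characterization of symmetric norms [BBCKY17]. Within their classes they give explicit criteria and far better bounds than ours. The law of [BCWY16] excludes the nearly periodic functions. Corollary 16 covers every sum, as well as statistics that are neither sums nor norms.

Several ingredients are borrowed.

- Signed sums at geometric sampling rates go back to [AMS96, IW05]. Reading them through characteristic functions appears in [PW24, W25].
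- Step 4 is a form of precision sampling [AKO11], and $\sigma$ is a sensitivity in the sense of [LS10].
- Lemma 6 is related to code sparsification [KPS24]. Its proof follows the entropic proof of Chang's lemma [IMR14].
- The first half of Lemma 11 is a direct-sum argument in the style of [BJKS04]. Lemma 14 is a Lindeberg replacement.

The new parts are the estimates of Lemma 12, which use the data themselves as noise, and the cancelling blocks. Together they remove the need for any stability assumption on the problem.

### 4.2 Random-Self-Reducibility

Fong and Strauss viewed their random shift and scaling as a random self-reduction. They hoped that such reductions would help to characterize the functions that have efficient streaming algorithms. The random presentation is a reduction of this kind: it keeps their shift and adds random signs and positions. Theorem 4 shows that, after this reduction, whatever a short message conveys can be reproduced from polynomially many subsampled sums.

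### 4.3 Limits and Open Problems

The one-way hypothesis cannot simply be dropped. For $g(x)=(2+\sin x)x^2$, the sum $\sum g(|z_i|)$ is tractable in two passes but not in one [BCWY16]. In our proof the hypothesis enters through the seminorm $\|\cdot\|_\mu$, which lets Bob's function be arbitrary but gives Alice only $2^s$ messages. We do not know whether every interactive protocol for a difference problem yields a two-pass non-grouped algorithm.

Our exponents are very large, and we have not tried to reduce them. The result is a statement about what is possible, and not a practical method. The post-processing runs the given protocol on an instance of dimension $N$, and it may need much more space than the pass. It would be good to remove this cost, and also the padding from $n$ to $N$.

Finally, we treat only problems that ignore both positions and signs. Problems about the multiset of signed differences $a_i-b_i$ are the natural next case. There the steps have a drift, which Lemma 13 does not control.
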